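\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{A Random-Walk Proof of Average Consensus for the Linear Model of Non-Coherent Over-the-Air Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-coherent over-the-air aggregation lets a network average its states from received energies alone, at the price of a noise that grows with the states. Yang et al.\ showed that the resulting recursion reaches average consensus in mean square and almost surely. In this paper, we give a short proof of their theorem. A random walker adds up the noise it meets, and the state of an agent is the expected total given that the walker is at that agent. The total is a scalar martingale, and its convergence yields both modes of consensus and the moments of the limit, with no Lyapunov analysis of the disagreement. As in the original work, the step sizes are square summable, not summable, and small enough to keep the self-weights positive, and the drift is kept linear when a state is negative. The undirected graph may be fixed and connected, or a deterministic sequence with infinite step-weighted flow across every cut. The latter includes uniformly jointly connected graphs with non-increasing step sizes.
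\end{abstract}

\section{Introduction}
Average consensus asks a group of agents to agree on the mean of their initial values through local communication. In a wireless network, the channel can do the summation: if every agent encodes its value in its transmit power, the received energy is on average a weighted sum of these values plus the noise power. No phase alignment is needed. This principle has been used for decentralized optimization~\cite{michelusi} and for consensus~\cite{yang,deng}.

In~\cite{yang}, Yang et al.\ propose a half-duplex protocol of this kind. Their main result is that all states converge, in mean square and almost surely, to a common random variable of finite variance whose mean is the initial average. It is stated for a fixed connected graph~\cite[Theorems 1--3]{yang} and for jointly connected graphs~\cite[Theorems 4--6]{yang}. In~\cite{deng}, Deng et al.\ obtain the exact average in mean square with a different protocol, which has a projection and a local gradient term.

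The proof in~\cite{yang} belongs to an established line of work on consensus with noise~\cite{huangmanton,kar,lizhang,liwang}. It splits the state into its average and its disagreement. The average is a martingale. The squared disagreement satisfies a drift inequality, from which a lemma on numerical recursions gives mean square convergence and the Robbins--Siegmund theorem~\cite{rs} gives almost sure convergence. For time-varying graphs, the stochastic analysis is repeated over windows of time. In~\cite{liwang}, Li and Wang develop the Lyapunov method for random digraphs with additive and multiplicative noise. The work closest in spirit to ours is that of Huang~\cite{huang}, who avoids Lyapunov functions and derives mean square consensus under additive noise from the ergodicity of the noise-free matrix products.

In this paper, we write all $N$ states as conditional expectations of one scalar martingale, and never estimate the disagreement. The ingredients have precedents. The duality between noise-free averaging and Markov chains is classical; see, e.g.,~\cite{aldous,ds}. Hausenblas and Seidler~\cite{hs} use a unitary dilation to bound a stochastic convolution by a martingale, and our random walk plays the role of their dilation. Our connectivity condition is the infinite flow property of Touri and Nedi\'c~\cite{touri}, and we exploit it by the sorting method of~\cite{ht,bm}. What we add is the resulting proof, which to our knowledge is new. It offers the following.
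\begin{itemize}
\item[1)] For a fixed connected graph and the step sizes of~\cite{yang}, one martingale gives stability, almost sure convergence, mean square convergence and the variance bound. Doob's $L^2$ theorem is the only martingale result we quote.
\item[2)] The stochastic argument applies unchanged to deterministic time-varying undirected graphs. It needs only infinite flow, which is weaker than the connectivity and step size regularity assumed in~\cite{yang}.
\item[3)] The variance bound holds with the smallest uniform bound on the mean square of the noise, which we estimate explicitly. An example shows that the closed form printed in~\cite{yang} for a fixed graph has to be corrected.
\end{itemize}
Like~\cite{yang}, we analyze a recursion whose drift is linear for all real states (see Remark~\ref{rmk:sign}). We do not treat the variant with agent-dependent step sizes in~\cite[Corollaries 1--3]{yang}.

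Section~\ref{sec:system} sets up the model. Sections~\ref{sec:fixed} and~\ref{sec:varying} treat fixed and time-varying graphs. Section~\ref{sec:example} contains the example, and Section~\ref{sec:conclusion} closes the paper. The appendices contain the complete proofs.

\emph{Notations:} We write $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm, $\one$ for the all-ones vector, $I_N$ for the identity matrix, and $\I\{\cdot\}$ for the indicator of an event. The circularly symmetric complex Gaussian law of variance $s$ is $\mathcal{CN}(0,s)$. Its fourth absolute moment is $2s^2$.

\section{System Description}\label{sec:system}
\subsection{Multi-agent Systems}
The agents form the set $\V=\{1,\ldots,N\}$. At time $k$ they are linked by a deterministic undirected graph $\mathcal{G}(k)=(\V,\mathcal{E}(k))$ without loops. Agent $i$ holds a real state $x_i(k)$, and $\x(k)$ is the vector of states. The initial vector $\x(0)$ is deterministic.

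\begin{definition}[Modes of consensus~\cite{huangmanton,lizhang}]
Weak consensus means that $x_i(k)-\one^T\x(k)/N\to0$ in mean square for all $i$. Mean square average consensus means that all $x_i(k)$ converge in mean square to one random variable $x^*$ with $\E[x^*]=\one^T\x(0)/N$ and $\Var(x^*)<\infty$. Almost sure consensus means that all $x_i(k)$ converge almost surely to one random variable.
\end{definition}

\subsection{Communication Mechanism}
Every time step has two slots. Agent $i$ transmits in the first with probability $p_i\in(0,1)$ and otherwise in the second, and it listens in the remaining slot. Let $\Gamma_{ij}(k)=1$ if $(i,j)\in\mathcal{E}(k)$ and the two agents transmit in different slots, and let $\Gamma_{ij}(k)=0$ otherwise.

\subsection{Noisy and Non-coherent Over-the-air Aggregation}
The channel from $j$ to $i$ is $h_{ij}(k)\sim\mathcal{CN}(0,\Lambda_{ij})$, where $\Lambda_{ij}=\Lambda_{ji}$ is positive for every pair that is ever linked. The receiver noise is $n_i(k)\sim\mathcal{CN}(0,\sigma_i^2)$ with $\sigma_i\ge0$. All slot choices, channels and noises are mutually independent. Those before time $k$ generate the $\sigma$-field $\F_k$.

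Agent $j$ sends $\sqrt{\rho|x_j(k)|}\,u$, where $\rho>0$ and $|u|=1$. Agent $i$ receives $y_i(k)=\sum_{j\in\V}g_{ij}(k)$, where $g_{ii}(k)\triangleq n_i(k)$ and
\begin{equation*}
g_{ij}(k)\triangleq\Gamma_{ij}(k)h_{ij}(k)\sqrt{\rho|x_j(k)|}\,u,\qquad j\ne i.
\end{equation*}
Define $a_{ij}(k)\triangleq\rho\Gamma_{ij}(k)|h_{ij}(k)|^2$ and
\begin{equation}\label{eq:r}
\begin{split}
r_i(k)\triangleq{}&\sum_{j}a_{ij}(k)x_j(k)+|n_i(k)|^2\\
&+\sum_{j}\sum_{l\ne j}\mathrm{Re}\big[g_{ij}(k)\overline{g_{il}(k)}\big].
\end{split}
\end{equation}
When the states are non-negative, $r_i(k)$ is the received energy $|y_i(k)|^2$. The mean weight $\bar a_{ij}(k)\triangleq\E[a_{ij}(k)]$ equals
\begin{equation}\label{eq:abar}
\rho\Lambda_{ij}\big(p_i(1-p_j)+p_j(1-p_i)\big)
\end{equation}
if $(i,j)\in\mathcal{E}(k)$, and is zero otherwise.

\subsection{Consensus Protocol}
The protocol of~\cite{yang} is
\begin{equation}\label{eq:protocol}
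\begin{split}
x_i(k+1)={}&\Big(1-\alpha(k)\sum_j\bar a_{ij}(k)\Big)x_i(k)\\
&+\alpha(k)\big(r_i(k)-\sigma_i^2\big).
\end{split}
\end{equation}

\begin{assumption}\label{asm:step}
The deterministic step sizes $\alpha(k)>0$ satisfy
\begin{itemize}
\item[a)] $\sum_{k}\alpha(k)=\infty$ and $\sum_k\alpha^2(k)<\infty$;
\item[b)] $\alpha(k)\sum_j\bar a_{ij}(k)<1$ for all $i$ and $k$.
\end{itemize}
\end{assumption}

Let $\bar{\mathcal{L}}(k)$ be the Laplacian of the weights $\bar a_{ij}(k)$, and define
\begin{align*}
P(k)&\triangleq I_N-\alpha(k)\bar{\mathcal{L}}(k),\\
w_i(k)&\triangleq r_i(k)-\sigma_i^2-\sum_j\bar a_{ij}(k)x_j(k).
\end{align*}
Then \eqref{eq:protocol} reads
\begin{equation}\label{eq:compact}
\x(k+1)=P(k)\x(k)+\alpha(k)\w(k).
\end{equation}

\begin{remark}\label{rmk:sign}
If $\x(0)\ge0$ and all $\sigma_i=0$, the states stay non-negative. With receiver noise a state can become negative, as noted in~\cite[Remark 3]{yang}. The analysis in~\cite{yang} keeps the term $\sum_ja_{ij}(k)x_j(k)$ linear throughout. Definition \eqref{eq:r} does the same, with absolute values under the square roots so that the cross terms are defined. Some such convention is necessary. Using $|y_i(k)|^2$ for negative states would give $\one^T\x(k)$ the upward drift $\alpha(k)\sum_{i,j}\bar a_{ij}(k)(|x_j(k)|-x_j(k))$, and hence a bias. Remark~\ref{rmk:general} gives a way to transmit signed states that our proof also covers.
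\end{remark}

\section{Convergence Analysis}\label{sec:fixed}
In this section, we prove consensus on a fixed connected graph. The two lemmas hold for every sequence of graphs. The first contains all that we use about the noise.

\begin{lemma}\label{lm:noise}
Under Assumption~\ref{asm:step}, for every $k\ge0$:
\begin{itemize}
\item[a)] $P(k)$ is a symmetric stochastic matrix;
\item[b)] $\E[\w(k)\mid\F_k]=0$;
\item[c)] $\E[\Vert\w(k)\Vert^2\mid\F_k]\le C(1+\Vert\x(k)\Vert^2)$, where
\begin{equation*}
C\triangleq2N^2\sum_i\Big(\sigma_i^4+\rho^2\sum_{j\ne i}\Lambda_{ij}^2\Big).
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

Let $Z_0,Z_1,\ldots$ be a Markov chain on $\V$, independent of the communication system, with $Z_0$ uniform and
\begin{equation*}
\Prob(Z_{k+1}=i\mid Z_k=j)=P_{ji}(k).
\end{equation*}
By Lemma~\ref{lm:noise}~a), every $Z_k$ is uniform. This walker exists only in the analysis. It picks up the initial state of its first agent, and then adds the noise injected wherever it lands:
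\begin{equation}\label{eq:S}
S_k\triangleq x_{Z_0}(0)+\sum_{t=0}^{k-1}\alpha(t)w_{Z_{t+1}}(t).
\end{equation}
We write $\E_Z$ for the average over the walk alone, with the realization of the communication system held fixed. Under $\E_Z$ the vectors $\w(t)$ are constants, and $S_k$ is a function of $Z_0,\ldots,Z_k$. The symbol $\E$ averages over everything.

\begin{lemma}\label{lm:walk}
Under Assumption~\ref{asm:step}, for all $i\in\V$ and $k\ge0$,
\begin{equation}\label{eq:rep}
x_i(k)=\E_Z[S_k\mid Z_k=i]=N\,\E_Z\big[S_k\I\{Z_k=i\}\big].
\end{equation}
Consequently,
\begin{equation}\label{eq:jensen}
\Vert\x(k)\Vert^2\le N\,\E_Z[S_k^2].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walk}.
\end{proof}

Identity \eqref{eq:rep} explains why the agents agree. The total $S_k$ is a convergent martingale, so it is nearly determined by the early part of the walk. The walker forgets that part, in the sense that
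\begin{equation}\label{eq:forget}
\lim_{k\to\infty}\Prob(Z_k=i\mid Z_m=j)=\frac1N\quad\text{for all }i,j,m.
\end{equation}
The conditioning in \eqref{eq:rep} therefore has no effect in the limit.

\begin{theorem}\label{thm:fixed}
Let the graph be fixed and connected, and let Assumption~\ref{asm:step} hold. Under \eqref{eq:protocol}, with $r_i(k)$ as in \eqref{eq:r}, there is a random variable $x^*$ such that $x_i(k)\to x^*$ almost surely for all $i\in\V$, and
\begin{gather}
\lim_{k\to\infty}\E\Big[\sup_{t\ge k}\Vert\x(t)-x^*\one\Vert^2\Big]=0,\label{eq:ms}\\
\E[x^*]=\frac1N\sum_{i}x_i(0),\quad
\Var(x^*)\le\frac MN\sum_{t=0}^\infty\alpha^2(t).\label{eq:moments}
\end{gather}
Here $M\triangleq\sup_k\E[\Vert\w(k)\Vert^2]$ satisfies
\begin{equation}\label{eq:M}
M\le C\big(1+\Vert\x(0)\Vert^2\big)\exp\Big(C\sum_{t=0}^\infty\alpha^2(t)\Big).
\end{equation}
In particular, weak consensus, mean square average consensus and almost sure consensus all hold.
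\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{remark}
In~\cite{yang}, the variance bound has the form \eqref{eq:moments} with constants $\overline M_1$ (fixed graph) and $\overline M_2$ (time-varying graph). Both are introduced as uniform upper bounds on $\E[\Vert\w(k)\Vert^2]$. Since $M$ is the least such bound, \eqref{eq:moments} implies the estimate for every valid choice of these constants. Section~\ref{sec:example} discusses the closed form given for $\overline M_1$.
\end{remark}

\begin{remark}
Even when streamlined, the Lyapunov proof has five parts: a moment bound for the state, convergence of the average, a drift inequality for the disagreement, a mean square limit argument, and an almost sure limit argument. Here the first two become a single step, applied to $S_k$. The other three are replaced by the three-term identity \eqref{eq:split} and dominated convergence. The topology enters only through \eqref{eq:forget}, which involves no noise and requires no rate. For this reason, time-varying graphs need no further stochastic estimate.
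\end{remark}

\begin{remark}\label{rmk:general}
The proof applies to \eqref{eq:compact} with any $\F_{k+1}$-measurable $\w(k)$ satisfying Lemma~\ref{lm:noise}~b) and~c) for some constant $C$. For example, the agents can send the positive and negative parts of their states in two resource blocks, and use the difference of the two received energies in place of $r_i(k)-\sigma_i^2$ (see~\cite{reed} for signed aggregation by energy differences). Applying Appendix~\ref{app:noise} to each block gives b) and~c) with the constant $4C$.
\end{remark}

\section{Extension to Time-varying Topology}\label{sec:varying}
We now let links and nodes fail. A failed link is absent from $\mathcal{E}(k)$. A failed agent $i$ has no links and keeps its state, so that $w_i(k)=0$. Equation \eqref{eq:compact} and Lemmas~\ref{lm:noise} and~\ref{lm:walk} remain valid. The following two conditions are used in~\cite{yang}.

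\begin{assumption}[$L$-connectivity]\label{asm:joint}
There is an integer $L\ge1$ such that the union of any $L$ consecutive graphs $\mathcal{G}(k)$ is connected.
\end{assumption}

\begin{assumption}\label{asm:monotone}
The sequence $\alpha(k)$ is non-increasing.
\end{assumption}

It is also assumed in~\cite{yang} that $\alpha(k)/\alpha(k+1)$ is bounded. We do not need this. We only need infinite flow~\cite{touri}: for every non-empty proper subset $U$ of $\V$,
\begin{equation}\label{eq:flow}
\sum_{k=0}^\infty\alpha(k)\sum_{i\in U,\,j\notin U}\bar a_{ij}(k)=\infty.
\end{equation}
The next lemma is a known fact about products of stochastic matrices~\cite{touri,bm}. We prove it to keep the argument self-contained.

\begin{lemma}\label{lm:forget}
Assumption~\ref{asm:step} and \eqref{eq:flow} imply \eqref{eq:forget}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:forget}.
\end{proof}

\begin{theorem}\label{thm:varying}
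For a deterministic sequence of undirected graphs, Assumption~\ref{asm:step} and \eqref{eq:flow} imply all conclusions of Theorem~\ref{thm:fixed}. In particular, these conclusions hold under Assumptions~\ref{asm:step}, \ref{asm:joint} and~\ref{asm:monotone}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:varying}.
\end{proof}

\section{An Analytical Example}\label{sec:example}
This section is not used in the proofs. It shows that the exponential dependence on $\sum_t\alpha^2(t)$ in \eqref{eq:M} cannot be avoided.

Take two linked agents with $p_1=p_2=1/2$, $\rho=1$, $\Lambda_{12}=2$, $\sigma_1=\sigma_2=0$ and $x_1(0)=x_2(0)=1$. The states stay non-negative. The weights $a_{12}(k)$ and $a_{21}(k)$ have mean $1$, variance $3$ and covariance $1$. Omitting the time index, we have $w_1+w_2=(a_{12}-1)x_2+(a_{21}-1)x_1$, so
\begin{equation*}
\begin{split}
\E[(w_1+w_2)^2\mid\F_k]&=3x_1^2+3x_2^2+2x_1x_2\\
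&\ge2(x_1+x_2)^2.
\end{split}
\end{equation*}
Step $k$ therefore multiplies $\E[(x_1+x_2)^2]$ by at least $1+2\alpha^2(k)$. Since $\alpha(k)<1$, this factor is at least $e^{\alpha^2(k)}$, and Theorem~\ref{thm:fixed} gives
\begin{equation}\label{eq:lower}
\Var(x^*)\ge\exp\Big(\sum_t\alpha^2(t)\Big)-1.
\end{equation}

For this system, the closed form in~\cite[Appendix B]{yang} reduces to
\begin{equation*}
\overline M_1=2K\sup_{l\ge0}\prod_{t=0}^l\big((1-2\alpha(t))^2+K\alpha^2(t)\big),
\end{equation*}
where $K>0$ does not depend on the step sizes. If all $\alpha(t)\le4/(4+K)$, every factor is at most $1$, and the resulting bound would be $\Var(x^*)\le K\sum_t\alpha^2(t)$. This contradicts \eqref{eq:lower} when the step size is held at a small constant for long enough before it decays like $1/t$. The cause is that the derivation of $\overline M_1$ applies the spectral gap of the Laplacian to the whole state, although $P(k)\one=\one$. Replacing $\overline M_1$ by the right-hand side of \eqref{eq:M} repairs the statement.

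\section{Conclusion}\label{sec:conclusion}
The states of the linear over-the-air consensus recursion are conditional expectations of one scalar martingale along a random walk. Under Assumption~\ref{asm:step}, this martingale is bounded in mean square. On undirected graphs with infinite flow, the walk forgets its past. These two facts give mean square average consensus and almost sure consensus by one argument, for fixed and time-varying topologies alike.

\appendices
\section{Proof of Lemma~\ref{lm:noise}}\label{app:noise}
We omit the time index.

a) The weights \eqref{eq:abar} are symmetric and non-negative, the rows of a Laplacian sum to zero, and the diagonal of $P$ is positive by Assumption~\ref{asm:step}~b).

b) Given $\F_k$ and the current slot choices, $g_{i1},\ldots,g_{iN}$ are independent with zero mean. The cross terms in \eqref{eq:r} thus have zero conditional mean, so $\E[r_i\mid\F_k]=\sum_j\bar a_{ij}x_j+\sigma_i^2$. That is, $w_i=r_i-\E[r_i\mid\F_k]$.

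c) By the triangle and Cauchy--Schwarz inequalities,
\begin{equation*}
|r_i|\le\Big(\sum_j|g_{ij}|\Big)^2\le N\Big(|n_i|^2+\sum_ja_{ij}|x_j|\Big).
\end{equation*}
A second use of Cauchy--Schwarz gives
\begin{equation*}
r_i^2\le N^2\Big(|n_i|^4+\rho^2\sum_{j\ne i}|h_{ij}|^4\Big)\big(1+\Vert\x\Vert^2\big).
\end{equation*}
Take conditional expectations, use $\E[w_i^2\mid\F_k]\le\E[r_i^2\mid\F_k]$, and sum over $i$.

\section{Proof of Lemma~\ref{lm:walk}}\label{app:walk}
Put $f_i(k)\triangleq N\,\E_Z[S_k\I\{Z_k=i\}]$. Then $f_i(0)=x_i(0)$. By the Markov property and the uniformity of $Z_{k+1}$,
\begin{equation*}
\begin{split}
f_i(k+1)&=N\,\E_Z\big[S_k\I\{Z_{k+1}=i\}\big]+\alpha(k)w_i(k)\\
&=\sum_jf_j(k)P_{ji}(k)+\alpha(k)w_i(k).
\end{split}
\end{equation*}
Since $P(k)$ is symmetric, this is the recursion \eqref{eq:compact}, which proves \eqref{eq:rep}. Jensen's inequality gives $x_i^2(k)\le N\,\E_Z[S_k^2\I\{Z_k=i\}]$, and summing over $i$ gives \eqref{eq:jensen}.

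\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{lemma}[Doob; see {\cite[Section 4.4]{durrett}}]\label{lm:doob}
A real martingale $S_k$ with $\sup_k\E[S_k^2]<\infty$ converges almost surely and in mean square, and $\E[\sup_kS_k^2]<\infty$.
\end{lemma}

\emph{Step 1: The total converges.}
By Lemma~\ref{lm:noise}~c) and induction, $\x(k)$ and $\w(k)$ are square integrable. The walk is independent of the communication system, so Lemma~\ref{lm:noise}~b) makes $S_k$ a martingale for the $\sigma$-fields generated by $\F_k$ and the entire walk. Since $Z_{k+1}$ is uniform,
\begin{equation}\label{eq:increment}
N\,\E[(S_{k+1}-S_k)^2]=\alpha^2(k)\E[\Vert\w(k)\Vert^2].
\end{equation}
Put $b_k\triangleq1+N\,\E[S_k^2]$. Lemma~\ref{lm:noise}~c) and \eqref{eq:jensen} give $\E[\Vert\w(k)\Vert^2]\le Cb_k$. By \eqref{eq:increment} and the orthogonality of martingale increments,
\begin{equation*}
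b_{k+1}\le\big(1+C\alpha^2(k)\big)b_k,\qquad b_0=1+\Vert\x(0)\Vert^2.
\end{equation*}
Hence $b_k\le b_0\exp(C\sum_t\alpha^2(t))$, which proves \eqref{eq:M}. By Lemma~\ref{lm:doob}, $S_k$ converges to some $S_\infty$ almost surely and in mean square, and $G\triangleq\sup_k|S_k|$ is square integrable. Define
\begin{equation*}
x^*\triangleq\E_Z[S_\infty].
\end{equation*}

\emph{Step 2: The walker forgets.}
Given $Z_m=j$, the law of $Z_k$ is the $j$-th column of $P(k-1)\cdots P(m)$. This product fixes $\one$, which spans the kernel of the Laplacian because the graph is connected. It multiplies a Laplacian eigenvector with eigenvalue $\lambda>0$ by $\prod_{t=m}^{k-1}(1-\lambda\alpha(t))$, which tends to $0$ by Assumption~\ref{asm:step}~a). The matrix product thus tends to $\one\one^T/N$, which is \eqref{eq:forget}.

\emph{Step 3: Almost sure convergence.}
By Fubini's theorem, for almost every realization of the communication system, $\E_Z[G]<\infty$ and $S_k\to S_\infty$ for almost every walk. Fix such a realization. By dominated convergence, $\varepsilon_k\triangleq\E_Z|S_k-S_\infty|\to0$. For $k\ge m$, \eqref{eq:rep} gives
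\begin{equation}\label{eq:split}
\begin{split}
x_i(k)-x^*={}&N\,\E_Z\big[(S_k-S_m)\I\{Z_k=i\}\big]\\
&+\E_Z\big[S_m\big(N\I\{Z_k=i\}-1\big)\big]\\
&+\E_Z[S_m-S_\infty].
\end{split}
\end{equation}
In absolute value, the first term is at most $N(\varepsilon_k+\varepsilon_m)$ and the third is at most $\varepsilon_m$. By the Markov property, the second equals
\begin{equation*}
\E_Z\big[S_m\big(N\,\Prob(Z_k=i\mid Z_m)-1\big)\big],
\end{equation*}
which tends to $0$ as $k\to\infty$ by \eqref{eq:forget}. Therefore $\limsup_k|x_i(k)-x^*|\le(N+1)\varepsilon_m$ for every $m$, and so $x_i(k)\to x^*$.

\emph{Step 4: Mean square convergence and moments.}
By \eqref{eq:jensen} and Step 3, $\sup_{t\ge k}\Vert\x(t)-x^*\one\Vert^2$ is bounded by the integrable variable $4N\,\E_Z[G^2]$ and tends to $0$ almost surely. Dominated convergence gives \eqref{eq:ms}. Weak consensus follows, because $x_i(k)$ and $\one^T\x(k)/N$ both tend to $x^*$ in mean square.

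Finally, $\E[x^*]=\E[S_\infty]=\E[S_0]=\one^T\x(0)/N$, and this number also equals $\E_Z[S_0]$. By Jensen's inequality and \eqref{eq:increment},
\begin{equation*}
\begin{split}
\Var(x^*)&=\E\big[(\E_Z[S_\infty-S_0])^2\big]\le\E[(S_\infty-S_0)^2]\\
&=\frac1N\sum_{t=0}^\infty\alpha^2(t)\E[\Vert\w(t)\Vert^2],
\end{split}
\end{equation*}
which proves \eqref{eq:moments}.

\section{Proof of Lemma~\ref{lm:forget}}\label{app:forget}
Fix $m$ and the value of $Z_m$. For $k\ge m$, let $\mu(k)$ be the conditional law of $Z_k$, so that $\mu(k+1)=P(k)\mu(k)$. Let $T_q(k)$ be the sum of the $q$ largest entries of $\mu(k)$, with $T_0(k)=0$.

Since $P(k)$ is doubly stochastic, a sum of $q$ entries of $\mu(k+1)$ has the form $\sum_j\theta_j\mu_j(k)$ with $0\le\theta_j\le1$ and $\sum_j\theta_j=q$. Such a sum is at most $T_q(k)$. Thus $T_q(k)$ is non-increasing in $k$, and the $q$-th largest entry $T_q(k)-T_{q-1}(k)$ converges. If these $N$ limits coincide, they equal $1/N$ and \eqref{eq:forget} holds.

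Otherwise there are $1\le q<N$ and $\delta>0$ such that, for all large $k$, the $q$ largest entries exceed all others by at least $\delta$. In one step, entry $i$ changes by at most $\alpha(k)\sum_j\bar a_{ij}(k)$, which is eventually less than $\delta/2$. The set $U$ of agents holding the $q$ largest entries is therefore eventually constant. From then on, the exchanges inside $U$ cancel by symmetry, and
\begin{equation*}
\begin{split}
&T_q(k)-T_q(k+1)\\
&\quad=\alpha(k)\sum_{i\in U,\,j\notin U}\bar a_{ij}(k)\big(\mu_i(k)-\mu_j(k)\big)\\
&\quad\ge\delta\,\alpha(k)\sum_{i\in U,\,j\notin U}\bar a_{ij}(k).
\end{split}
\end{equation*}
The left-hand side has a finite sum over $k$, which contradicts \eqref{eq:flow}.

\section{Proof of Theorem~\ref{thm:varying}}\label{app:varying}
In Appendix~\ref{app:fixed}, only Step 2 uses the topology. Replacing it by Lemma~\ref{lm:forget} proves the first assertion.

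Now let Assumptions~\ref{asm:step}--\ref{asm:monotone} hold, and let $a>0$ be the least weight \eqref{eq:abar} among the pairs that are ever linked. For every non-empty proper subset $U$ and every $m\ge1$, some edge leaves $U$ at a time $k$ with $(m-1)L\le k<mL$. At that time, $\alpha(k)\ge\alpha(mL)$. The sum in \eqref{eq:flow} is therefore at least
\begin{equation*}
a\sum_{m=1}^\infty\alpha(mL)\ge\frac aL\sum_{k=L}^\infty\alpha(k)=\infty.
\end{equation*}

\end{document}
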